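# WHICH BETS ARE PIGNISTIC?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the transferable belief model, an agent bets with a probability function that changes with the betting frame. We determine which systems of frame-dependent probabilities arise in this way. There are $n\ge2$ atoms, and frames are obtained by refining them with unknown propositions, treated anonymously, and then coarsening. Four requirements on the prices, none of which mentions a credal level, are necessary and sufficient for the prices to be the pignistic probabilities of one belief function, which is then unique. One requirement is an infinite hierarchy of inequalities. No finite part of it suffices, but a long enough part gives the conclusion approximately, uniformly over all frames. A reciprocity law gives a second characterization that uses only $n-1$ levels of the hierarchy. For evidence of positive plausibility, Dempster's rule of conditioning is also characterized by a condition on odds.

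**Keywords:** Belief Function, Pignistic Probability, Betting Frame, Moment Problem.

## 1. Introduction.

1\) Smets and Kennes (1994) base the meaning of the transferable belief model (TBM) on betting. On a single betting frame, a TBM agent looks like a Bayesian. The belief function shows only in the way the prices move from one frame to another. In their section 3.4 they propose to assess it accordingly. One builds several frames with the help of a proposition $\psi$ whose content the agent does not know, finds the belief functions that fit the bets on each frame, and intersects these sets.

They note that the intersection might be empty, and do not say when this happens. We ask: **when do the prices of an agent, taken over all the betting frames, come from one belief function?** For a Bayesian the corresponding question is answered by coherence. To our knowledge it has not been studied for the TBM.

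2\) **The answer** (theorem 3.1) concerns an agent who has a probability function on each frame and who does not discriminate between unknown propositions. Call the elements of a frame its granules. The requirements are the following.

- Cutting every granule by the same unknown proposition leaves its total price unchanged.
- Splitting a granule does not raise the price of another.
- If a granule $d$ is possible wherever a granule $c$ is, the price of $c$ does not depend on where else $d$ is possible.
- Cuts of other granules by unknown propositions have diminishing effects on the price of $c$, at every order.

They hold if and only if the agent bets as the TBM prescribes. The focal propositions, the positivity of their masses and the equal division of each mass are all conclusions. One more requirement gives Dempster's rule of conditioning.

3\) **Earlier work.** The usual justifications of the pignistic transformation start from belief functions and compare the bets that different belief functions induce (Smets and Kennes 1994, Smets 2005; see Denœux 2019). Eichberger and Pasichnichenko (2021) also take belief functions as given. Smets (1997) justifies them by axioms on the credal level. The betting interpretations of Jaffray (1989) and Flaminio et al. (2015) use non-additive prices. Here there is one agent, and only additive prices are given.

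Wilson (1993) described the range of the pignistic probabilities of a given belief function over all refinements, and Monderer et al. (1992) studied the equivalent weighted Shapley values. We treat the inverse problem.

The closest representation theorem is that of Ahn and Ergin (2010) for the support theory of Tversky and Koehler (1994). In that model the odds between two granules do not depend on how the rest is described. This excludes even the Mr. Jones example of Smets and Kennes (§6). The pignistic formula is a special case of the attribute rule of Gul et al. (2014), with focal propositions as attributes. Their axioms allow unequal shares inside an attribute, and their options have no logical structure. The sources of our individual assumptions are given where these are stated.

4\) **Summary of content.** Betting behaviors are defined in §2 and the pignistic ones are characterized in §3. In §4 we show that each assumption is needed, and we study the hierarchy at finite order. The reciprocity law is in §5 and conditioning in §6. In §7 we discuss the scope of the results. The two longer proofs are in the appendices.

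## 2. Betting behaviors.

### 2.1. Frames and traces.

Let $\Omega=\{1,\dots,n\}$, $n\ge 2$, be the set of atoms of an algebra $\Re$. Let $\psi_1,\psi_2,\dots$ be **unknown propositions**, logically independent of $\Re$ and of each other. The worlds are thus the elements of $\Omega\times\{0,1\}^{\mathbb N}$. Let $\Re^*$ be the Boolean algebra generated by $\Re$ and the $\psi_j$.

A **betting frame** $\pi$ is a finite partition of the worlds into non-empty elements of $\Re^*$, its **granules**. It results from a refinement of $\Re$ followed by a coarsening. The **rivals** of a granule are the other granules of its frame. The **trace** $\operatorname{tr}g\subseteq\Omega$ is the set of atoms compatible with $g$.

To **split** $g$ is to replace it by two non-empty parts. To **halve** $g$ is to split it into $g\cap\psi$ and $g\cap\overline\psi$, where $\psi$ is an unknown proposition on which the frame does not depend. Both halves have the trace of $g$.

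More generally, if $\operatorname{tr}g=S_1\cup S_2$ with $S_1,S_2\neq\emptyset$, then $g$ can be split into parts with traces $S_1$ and $S_2$: use a new $\psi$ to share out the atoms of $S_1\cap S_2$. Hence every finite list of non-empty sets that covers $\Omega$ is the list of traces of some frame.

### 2.2. Prices.

A **betting behavior** $P$ gives a probability function $P_\pi$ on the granules of each frame $\pi$. We call $P_\pi(g)$ the **price** of $g$.

We include **anonymity** in the definition: a bijection between two frames that preserves traces preserves prices. This is what it means for the $\psi_j$ to be unknown. Two such frames differ only in the names of the unknown alternatives into which each atom is divided.

Let $m$ be a basic belief assignment on $\Re$, so that $m\ge0$, $m(\emptyset)=0$ and $\sum_A m(A)=1$. Its plausibility function is $pl(S)=\sum_{A\cap S\ne\emptyset}m(A)$. Let $N_\pi(A)$ be the number of granules of $\pi$ whose trace meets $A$. The TBM shares $m(A)$ equally among these granules:

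$$BetP_\pi(g)=\sum_{A:\;A\cap \operatorname{tr}g\neq\emptyset}\frac{m(A)}{N_\pi(A)}.\tag{2.1}$$

A behavior is **pignistic** if one $m$ gives $P_\pi=BetP_\pi$ for every $\pi$.

When $R\cup S=\Omega$, write $v(R,S)$ for the price of the first granule in a frame of two granules with traces $R$ and $S$. For a pignistic behavior, (2.1) gives

$$v(R,S)=\tfrac12\big(1+pl(R)-pl(S)\big),$$

and therefore

$$pl(S)=2\,v(S,\Omega),\tag{2.2}$$

$$v(R,S)=\tfrac12+v(R,\Omega)-v(S,\Omega).\tag{2.3}$$

## 3. The characterization.

1\) We consider four assumptions on a betting behavior.

**Assumption A1 (irrelevance):** If all the granules of a frame are halved, the two halves of each granule together have its former price.

**Assumption A2 (unpacking):** Splitting a rival of $c$ does not raise the price of $c$.

**Assumption A3 (saturation):** Let $d$ be a rival of $c$ with $\operatorname{tr}c\subseteq\operatorname{tr}d$. Let a second frame have the same list of traces, except that $\operatorname{tr}d$ is replaced by another superset of $\operatorname{tr}c$. Then $c$ and its counterpart in the second frame have the same price.

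**Assumption A4 (dilution):** Let $d_1,\dots,d_k$ be distinct rivals of $c$ in $\pi$. For $J\subseteq\{1,\dots,k\}$, let $\pi_J$ be obtained by halving the $d_j$ with $j\in J$. Then

$$\sum_J(-1)^{|J|}P_{\pi_J}(c)\ \ge\ 0.\tag{3.1}$$

We call $k$ the **order** of the inequality.

A2 is the unpacking effect of Tversky and Koehler (1994). A3 says that the price of $c$ concerns only the cases in which $c$ is possible, and that $d$ already competes in all of them. It resembles the independence of larger demands in serial cost sharing (Moulin and Shenker 1992).

At order 2, A4 says that halving $d_1$ takes no more from $c$ after $d_2$ has been halved than before. In general, by Möbius inversion, it says that the price of $c$ can be divided into non-negative parts indexed by the subsets of $\{d_1,\dots,d_k\}$, each part being lost as soon as one rival in its subset is halved. Inequalities of this kind were introduced for random utility by Block and Marschak (1960); see also Falmagne (1978).

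**Theorem 3.1:** *A betting behavior is pignistic if and only if it satisfies A1 to A4. The belief function is then unique, and is given by (2.2).*

**Proof of necessity:** Halving all the granules doubles every $N_\pi(A)$, which gives A1. A set $A$ that meets $\operatorname{tr}c$ meets each of its supersets, which gives A3. Splitting $d_j$ adds to $N_\pi(A)$ a number $\varepsilon_j(A)$, equal to 1 if the traces of both parts meet $A$ and to 0 otherwise. This gives A2. Writing $1/N=\int_0^1t^{N-1}dt$, as in Owen (1972), the left side of (3.1) is

$$\sum_{A\cap\operatorname{tr}c\ne\emptyset}m(A)\int_0^1t^{N_\pi(A)-1}\prod_{j=1}^k\big(1-t^{\varepsilon_j(A)}\big)\,dt,\tag{3.2}$$

which is non-negative. Uniqueness follows from (2.2). QED

**Proof of sufficiency:** given in appendix 1.

2\) The idea of that proof is as follows. A4 makes the price of each kind of granule a moment sequence of a positive measure on a cube. Since prices add to one, these measures satisfy a conservation law. A1 and A3 then confine them to finitely many segments, on which the law forces equal division. Finally A2 shows that each segment corresponds to a subset of $\Omega$.

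3\) The theorem extends to an infinite algebra $\Re$, because a frame involves only finitely many of its propositions. Apply the theorem to each finite subalgebra. By (2.2), the resulting belief functions are the restrictions of a single function on $\Re$.

## 4. The role of each assumption.

### 4.1. Three other agents.

1\) **Without A1.** Let $\tau(g)=1$ if $1\in\operatorname{tr}g$, and $\tau(g)=1/2$ otherwise. Each granule $g$ draws an independent uniform number in $[0,1]$, and is eligible if its number is at most $\tau(g)$. The price of $c$ is the probability that it is the eligible granule with the smallest number:

$$P_\pi(c)=\int_0^{\tau(c)}\prod_{d\ne c}\big(1-\min(x,\tau(d))\big)\,dx .$$

A3 holds because $\tau$ increases with the trace. Each split multiplies the integrand by its own factor in $[0,1]$, so A2 and A4 hold. But $v(\{2\},\Omega)=3/8$, and this price becomes $15/32$ when both granules are halved.

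2\) **Without A2** ($n\ge3$). Share the unit equally among the granules whose trace includes $\{1\}$ or $\{2,3\}$. A1, A3 and A4 hold by the arguments of §3. On the frame $\{\{1\},\Omega\setminus\{1\}\}$, separating atom 2 from the rest of the second granule raises the price of the first from $1/2$ to 1.

3\) **Without A3.** Let prices be proportional to $|\operatorname{tr}g|$. This is the plausibility transformation (Cobb and Shenoy 2006) applied to the uniform probability on $\Omega$. A1 is clear. Each split adds its own non-negative amount to the denominator, so A2 and A4 follow as in (3.2). The first granule has price $1/(n+2)$ with traces $\{1\},\{1\},\Omega$, and price $1/(2n+1)$ with traces $\{1\},\Omega,\Omega$.

### 4.2. Dilution at finite order.

One might expect the low orders of A4 to give formula (2.1), the high orders serving only to make the masses non-negative. This is false even on two atoms.

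**Theorem 4.1:** *For every $n\ge2$ and $r\ge1$, some behavior satisfies A1, A2, A3, and A4 up to order $r$, and is not of the form (2.1) even if negative masses are allowed. It differs from each pignistic behavior by at least $1/(12(r+1))$ in the price of some granule.*

**Proof:** Partition $\Omega$ into non-empty sets $\Omega_1$ and $\Omega_2$, and put $\gamma=1/(r+1)$. In a frame of $N$ granules, let $x$ of them have their trace inside $\Omega_1$, and $y$ inside $\Omega_2$. Give to the granules of the first kind, of the second kind, and to the others, the respective prices

$$\frac1N+\frac{\gamma y}{N^2},\qquad \frac1N-\frac{\gamma x}{N^2},\qquad\frac1N .$$

They are non-negative, they add to one, and they satisfy A1. If $c$ is of the first kind, a rival whose trace includes $\operatorname{tr}c$ is not of the second kind, so the change in A3 affects neither $y$ nor $N$. The other cases of A3 are similar.

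Every split adds 1 to $N$, and adds 0 or 1 to each of $x$ and $y$. Consider splits of $k$ distinct rivals, $l$ of which increase $y$. The alternating sum (3.1) of $1/N$ is

$$D=\frac{k!}{N(N+1)\cdots(N+k)} .$$

Differentiating this identity in $N$ gives the alternating sum of $1/N^2$. Using it at orders $k$ and $k-1$, the alternating sum of $y/N^2$ is

$$D\left(\sum_{j=0}^k\frac{y}{N+j}-\frac lk\sum_{j=1}^k\frac N{N+j}\right).$$

Its absolute value is at most $(k+1)D$, and the same bound holds for $x/N^2$. As $\gamma(k+1)\le1$ for $k\le r$, we obtain A2, and A4 up to order $r$.

Finally $v(\Omega_1,\Omega)=v(\Omega_2,\Omega)=1/2$, while $v(\Omega_1,\Omega_2)=1/2+\gamma/4$. Relation (2.3), which also holds for signed masses, fails by $\gamma/4$. To restore it, one of these three prices must move by at least $\gamma/12$. QED

Finite orders nevertheless give the model approximately, with an error that does not depend on the size of the frame.

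**Theorem 4.2:** *For every $n\ge2$ and $\varepsilon>0$ there is an $r$ with the following property. If $P$ satisfies A1, A2, A3, and A4 up to order $r$, then there is one belief function such that $P_\pi$ and $BetP_\pi$ are within $\varepsilon$ in total variation on every frame $\pi$.*

**Proof:** given in appendix 2.

## 5. A reciprocity law.

Let $a,b,c$ be distinct granules of $\pi$, and let $\pi/ab$ be the frame in which $a$ and $b$ are merged. By (2.1),

$$BetP_{\pi/ab}(c)-BetP_\pi(c)=\sum_A\frac{m(A)}{N_\pi(A)\,(N_\pi(A)-1)},$$

where $A$ runs over the sets that meet all three traces. The right side is symmetric in $a,b,c$. So the TBM predicts the following law.

**Assumption R (reciprocity):** What $c$ gains when $a$ and $b$ are merged equals what $a$ gains when $b$ and $c$ are merged.

R is analogous to the balanced contributions of Myerson (1980). The role of third differences in mergers under the Shapley value is known from Segal (2003). With R, finitely many orders of A4 suffice.

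**Theorem 5.1:** *A betting behavior on $n$ atoms is pignistic if and only if it satisfies R, A3, and A4 up to order $n-1$.*

**Proof:** Only sufficiency remains. R can be written

$$P_\pi(c)-P_\pi(a)=P_{\pi/ab}(c)-P_{\pi/bc}(a).\tag{5.1}$$

Prices add to one. By induction on the number of granules, a real solution of (5.1) is therefore determined by its function $v$. For three granules we get $3P_\pi(c)=1+2v_c-v_a-v_b$, where $v_g$ is the price of $g$ against the union of the two others.

Let $R\cup S=\Omega$. By A3, the first granule has the same price with traces $S,S,R$ as with traces $S,\Omega,R$. Since $v(\Omega,\Omega)=1/2$, this reads

$$1+v(S,\Omega)-v(R,S)=1+2v(S,\Omega)-\tfrac12-v(R,\Omega),$$

which is (2.3). Define $pl$ by (2.2) and $pl(\emptyset)=0$. Möbius inversion gives a possibly signed $m$, of total mass one, with this plausibility function. Formula (2.1) for this $m$ satisfies (5.1) and has the same $v$ as $P$. Hence it equals $P$.

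It remains to show that $m(A)\ge0$ for $A=\{i_0,\dots,i_k\}$. Take the frame made of the atoms of $A$ and, if $A\ne\Omega$, of $M$ granules with trace $\Omega\setminus A$. Put $c=\{i_0\}$ and $d_j=\{i_j\}$. By A4 and (3.2), or by the non-negativity of prices if $k=0$,

$$m(A)\int_0^1t^k(1-t)^kdt+\sum_{B\supsetneq A}m(B)\int_0^1t^{k+M}(1-t)^kdt\ \ge0 .$$

Let $M$ tend to infinity. QED

## 6. Conditioning.

1\) Smets and Kennes distinguish learning that $B$ is true from making a bet that is called off if $B$ is false. The two usually give different odds. There is a class of frames on which they agree, and this agreement characterizes Dempster's rule.

Let $P$ be the behavior before $B$ is learnt. Let $P^B$ be the behavior afterwards, with $B$ as its set of atoms.

**Assumption C:** Let $\pi$ consist of a *catch-all* granule of trace $\Omega$, and of other granules that all imply $B$. Let $\pi_B$ be obtained by intersecting the catch-all with $B$. Then, for any two of the other granules,

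$$P^B_{\pi_B}(c)\,P_\pi(d)=P^B_{\pi_B}(d)\,P_\pi(c).$$

On such a frame, the evidence only removes worlds from a granule that remains possible everywhere. C requires that this leave the odds among the other granules unchanged.

**Theorem 6.1:** *Let $P$ and $P^B$ be pignistic, with plausibility functions $pl$ and $pl_B$, and let $pl(B)>0$. Then C holds if and only if $pl_B(S)=pl(S)/pl(B)$ for all $S\subseteq B$, which is Dempster's rule of conditioning.*

**Proof:** Dempster's rule sends the mass $m(A)/pl(B)$ to $A\cap B$. If $A\cap B\neq\emptyset$, a granule of $\pi$ is compatible with $A$ exactly when its counterpart in $\pi_B$ is compatible with $A\cap B$. So $P^B_{\pi_B}(c)=P_\pi(c)/pl(B)$ for every $c$ other than the catch-all, and C holds.

Conversely, take a frame with traces $S,B,\Omega$, where $\emptyset\ne S\subseteq B$. By (2.1), the first two prices are $pl(S)/3$ and $pl(B)/2-pl(S)/6$ before the evidence. They are $pl_B(S)/3$ and $1/2-pl_B(S)/6$ after it. C gives

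$$pl_B(S)\,\big(3\,pl(B)-pl(S)\big)=pl(S)\,\big(3-pl_B(S)\big),$$

that is, $pl_B(S)\,pl(B)=pl(S)$. QED

2\) **The murder of Mr. Jones.** In this example, $m(\{\text{Mary}\})=m(\{\text{Peter},\text{Paul}\})=1/2$. The odds on Paul versus Mary are 1 to 2 on the frame of the three suspects. They are 1 to 3 if Peter is halved, so support theory does not apply. They are 1 to 1 once Peter is cleared.

Now use the granules $\text{Paul}\cap\psi$, $\text{Mary}\cap\psi$, and everything else. The odds are 1 to 1 both before and after Peter is cleared. On this frame, where Peter has no granule of his own, Bayes' rule and Dempster's rule give the same odds.

## 7. Conclusions.

1\) It can be objected to the TBM that its credal level is an unobservable postulate. Theorems 3.1 and 6.1 show that the belief function, the pignistic transformation and the rule of conditioning are together equivalent to conditions on prices. An agent whose anonymous prices do not come from a belief function violates an instance of A1 to A4, and each instance involves finitely many bets.

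2\) We do not claim that these conditions are demands of rationality, or that they protect an agent who accepts bets on several frames at once. They identify what one accepts in adopting the model.

3\) The unknown propositions are needed for uniqueness. On two atoms, the vacuous belief function and the uniform probability give the same prices on every frame contained in $\Re$.

4\) The order needed in theorem 4.2 grows at least linearly in $1/\varepsilon$, by theorem 4.1. Our proof gives no explicit upper bound, and the exact rate remains open.

## Appendix 1.

**Proof of sufficiency in Theorem 3.1:** Let $\mathcal T$ be the set of non-empty subsets of $\Omega$, and let $e_T$ be the unit vectors of $\mathbb N^{\mathcal T}$. The *profile* $w\in\mathbb N^{\mathcal T}$ of a frame counts its granules of each trace. The profiles are exactly the vectors whose support covers $\Omega$.

By anonymity, the price of a granule of trace $S$ is a number $q_S(w)$, defined when $w_S\ge1$. Since prices add to one, and by A1,

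$$\sum_Sw_S\,q_S(w)=1,\qquad q_S(2w)=\tfrac12\,q_S(w).\tag{1}$$

In particular $q_S(w)\le1/w_S$.

**Step 1: a few extra granules are negligible.** Let $u\in\mathbb N^{\mathcal T}$, $|u|=\sum_T u_T$, and let $M\ge2$ be a power of 2. For every profile $w$ with $w_S\ge1$, we claim that

$$0\le q_S(w)-M\,q_S(Mw+u)\le|u|/M.\tag{2}$$

In the profile $Mw$, a granule of trace $S$ has a rival of trace $S$. Change the trace of that rival to $\Omega$ (A3). Split from it, one at a time, granules with the traces listed by $u$, always keeping a remainder of trace $\Omega$ (A2). Change the trace of the remainder back to $S$ (A3). This gives $q_S(Mw+u)\le q_S(Mw)=q_S(w)/M$, the first inequality.

Now let $g$ be one of the $|u|$ extra granules, with trace $T$. Merge each of the $M$ copies of $w$ into one granule, of trace $\Omega$. By A2, this does not lower the price of $g$. By A3, we may change $M-1$ of these traces to $T$. There are then at least $M$ granules of trace $T$, so the price of $g$ was at most $1/M$.

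By (1), the non-negative numbers $w_S\big(q_S(w)-Mq_S(Mw+u)\big)$ add up to the total price of the extra granules. This is at most $|u|/M$, which proves (2).

**Step 2: prices are moments.** For $\alpha\in\mathbb N^{\mathcal T}$ put $F_S(\alpha)=q_S(e_S+e_\Omega+\alpha)$. Take $T_1,\dots,T_k\in\mathcal T$, with repetitions allowed, and write $e(J)=\sum_{j\in J}e_{T_j}$. We claim that

$$\sum_J(-1)^{|J|}F_S(\alpha+e(J))\ge0.\tag{3}$$

Let $w=e_S+e_\Omega+\alpha$ and $u=e_{T_1}+\dots+e_{T_k}$. By (2), the left side of (3) is the limit, as $M\to\infty$, of

$$M\sum_J(-1)^{|J|}q_S\big(Mw+u+Me(J)\big).$$

A difference with step $Me_T$ is a sum of $M$ differences with step $e_T$. So the last alternating sum is a sum of terms $\sum_J(-1)^{|J|}q_S(w'+e(J))$ with $w'\ge Mw+u$. In such a profile $w'$, a granule of trace $S$ has distinct rivals with traces $T_1,\dots,T_k$, and halving the $j$-th one adds $e_{T_j}$. Each term is thus non-negative by A4, and (3) follows.

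We use Hausdorff's moment theorem in several variables (Hildebrandt and Schoenberg 1933): *a non-negative function on $\mathbb N^{\mathcal T}$ that satisfies all the inequalities (3) is the moment sequence of a unique finite positive measure on $[0,1]^{\mathcal T}$.* Hence there are such measures $\nu_S$ with

$$F_S(\alpha)=\int z^\alpha\,d\nu_S(z),\qquad z^\alpha=\prod_Tz_T^{\alpha_T}.$$

We write $t$ for the coordinate $z_\Omega$.

If $T\supseteq S$, A3 gives $\int z^\alpha(z_T-z_S)\,d\nu_S=0$ for all $\alpha$, and so $\int(z_T-z_S)^2d\nu_S=0$. Applying this to $T$ and to $\Omega$,

$$z_T=z_S=t\quad\nu_S\text{-almost everywhere, for all }T\supseteq S.\tag{4}$$

**Step 3: the conservation law.** Write $\partial_S$ for $\partial/\partial z_S$. For $h=z^\alpha$, the first relation of (1) at the profile $2e_\Omega+\alpha$ reads

$$\sum_S\int t\,\partial_Sh\;d\nu_S+2\int h\;d\nu_\Omega=h(1,\dots,1).\tag{5}$$

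By linearity, (5) holds for polynomials. They are dense in the $C^1$ functions on the cube for the $C^1$ norm, so (5) holds for every $C^1$ function $h$.

**Step 4: the measure $\nu_\Omega$.** Fix $S\ne\Omega$. By A3, for $x,y\ge1$, the price $q_S(xe_S+ye_\Omega)$ is a function $f(x+y)$. The numbers

$$(N-1)f(N)=1-q_\Omega\big((N-1)e_S+e_\Omega\big)$$

are non-decreasing in $N$ by A2, so they have a limit $p\in[0,1]$. By (1), $Nf(N)=2^jNf(2^jN)$ for every $j$. Letting $j\to\infty$ gives $f(N)=p/N$. Then (1) gives, for $x\ge0$ and $y\ge1$,

$$q_\Omega(xe_S+ye_\Omega)=\frac{1-p}y+\frac p{x+y}.$$

Therefore, for all integers $x,b\ge0$,

$$\int z_S^x\,t^b\,d\nu_\Omega=(1-p)\int_0^1t^b\,t\,dt+p\int_0^1t^{x+b}\,t\,dt .$$

Moments determine a measure on the square. So, under $\nu_\Omega$, the coordinate $t$ is distributed as $t\,dt$, and $z_S\in\{1,t\}$ almost everywhere. This holds for every $S$.

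For a family $U\subseteq\mathcal T$ that contains $\Omega$, let $\zeta_U(t)$ be the point with $z_S=t$ for $S\in U$ and $z_S=1$ for $S\notin U$. The segments $\zeta_U((0,1))$ are disjoint, and they carry $\nu_\Omega$. Hence there are measurable functions $\sigma_U\ge0$, with $\sum_U\sigma_U=1$, such that

$$\int\varphi\,d\nu_\Omega=\sum_U\int_0^1\varphi(\zeta_U(t))\,\sigma_U(t)\,t\,dt\tag{6}$$

for every bounded measurable $\varphi$.

**Step 5: the other measures.** Fix $S\neq\Omega$ and a polynomial $\varphi$. Apply (5) to

$$h=\varphi\cdot\eta\arctan\frac{z_S-t}{\eta},\qquad\eta>0.$$

Put $\chi=\big(1+(z_S-t)^2/\eta^2\big)^{-1}$. Uniformly on the cube, $\partial_Sh=\varphi\chi+O(\eta)$ and $\partial_\Omega h=-\varphi\chi+O(\eta)$. The function $h$ and its other partial derivatives are $O(\eta)$.

As $\eta\to0$, $\chi$ tends boundedly to the indicator of $\{z_S=t\}$. So $t\varphi$ has the same integral over that set under $\nu_S$ as under $\nu_\Omega$. By (4) and (6),

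$$\int t\,\varphi\,d\nu_S=\sum_{U\ni S}\int_0^1\varphi(\zeta_U(t))\,\sigma_U(t)\,t^2\,dt.\tag{7}$$

This extends to continuous $\varphi$. By (6), it also holds for $S=\Omega$.

**Step 6: equal division.** Fix $U$, and a $C^1$ function $\beta$ with compact support in $(0,1)$. Put

$$h(z)=\beta(t)\prod_{S\in U}\frac{1-z_S}{1-t}\ \prod_{S\notin U}\frac{z_S-t}{1-t}.$$

This function is $C^1$ on the cube and vanishes at $(1,\dots,1)$. Moreover $h(\zeta_V(t))$ equals $\beta(t)$ if $V=U$, and 0 otherwise. By the chain rule, $\sum_{S\in V}\partial_Sh(\zeta_V(t))$ is the derivative of $h(\zeta_V(t))$. Substituting (6) and (7) in (5), we get

$$\int_0^1\big(t^2\beta(t)\big)'\,\sigma_U(t)\,dt=0 .$$

Here $t^2\beta$ is an arbitrary $C^1$ function with compact support in $(0,1)$. So $\sigma_U$ is almost everywhere equal to a constant $m_U\ge0$, and $\sum_Um_U=1$.

Write $w(U)=\sum_{T\in U}w_T$. If $w_S\ge1$ and $w_\Omega\ge3$, the monomial $z^{w-e_S-e_\Omega}$ is divisible by $t$, and (7) gives

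$$q_S(w)=\sum_{U\ni S}m_U\int_0^1t^{w(U)-1}dt=\sum_{U\ni S}\frac{m_U}{w(U)}.\tag{8}$$

By (2) with $u=3e_\Omega$ and $M\to\infty$, formula (8) holds for every profile with $w_S\ge1$.

**Step 7: the focal propositions.** Let $m_U>0$ and $S\in U$. If $T\supseteq S$, then (4), together with (7) for $\varphi=(z_T-z_S)^2$, shows that $T\in U$. So $U$ is closed under supersets.

Suppose that $S=S_1\cup S_2$, where $S_1$ and $S_2$ are non-empty and not in $U$. Take a frame with a granule $g$ of trace $S$, another granule of trace $\Omega$, $N$ granules of trace $S_1$ and $N$ of trace $S_2$. Then $w(U)=2$, and by (8) the price of $g$ is at least $m_U/2$.

Split $g$ into parts with traces $S_1$ and $S_2$. By A2 no other price rises, so the two parts together have a price of at least $m_U/2$. But by (1) each has a price of at most $1/(N+1)$. This is impossible for large $N$.

By induction on its size, every member of $U$ therefore includes a singleton that belongs to $U$. Put $A=\{i:\{i\}\in U\}$. This set is non-empty because $\Omega\in U$, and

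$$U=\{T:T\cap A\ne\emptyset\}.$$

Define $m(A)=m_U$, and give mass zero to the sets not obtained in this way. For a frame $\pi$ with profile $w$ we have $w(U)=N_\pi(A)$, so (8) is (2.1). QED

## Appendix 2.

**Proof of Theorem 4.2:** Suppose the statement fails for some $n$ and $\varepsilon$, and choose a counterexample $P^r$ for each $r$. There are countably many prices $q_S(w)$, so a subsequence converges price by price to a behavior $P^*$. Each instance of A1 to A4 is a closed condition on finitely many prices. So $P^*$ satisfies them all, and is pignistic for some $m$. It suffices to show that the convergence is uniform over all frames.

For $u\in\mathbb N^{\mathcal T}$ with $u_S\ge2$, put $Q_S(u)=q_S(u-e_S+e_\Omega)$. For each of our behaviors:

- $Q_S(u)=q_S(u)$ when $u$ is a profile, by A3;
- $Q_S$ is non-increasing, by A2 applied to a rival of trace $\Omega$;
- $Q_S(2u)=Q_S(u)/2$, by A1 and A3.

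For $P^*$ we have $Q^*_S(u)=\sum_{A\cap S\ne\emptyset}m(A)/u[A]$, where $u[A]=\sum_{T\cap A\neq\emptyset}u_T$.

Let $\kappa=2^n-1$, and fix an integer $K\ge2$. Take a profile $w$ with $w_S\ge1$. Doubling $w$ does not change $w_Sq_S(w)$, so we may suppose that $w_S\ge K$. Choose a power $M\ge1$ of 2 with $K\le w_S/M<2K$, and put

$$u_T=\min\big(\lfloor w_T/M\rfloor,\,K^2\big).$$

The vector $u$ lies in a finite set that depends only on $n$ and $K$. Also $u_S\ge K$ and $Mu\le w$. Hence

$$w_S\,q^r_S(w)\le\frac{w_S}M\,Q^r_S(u)\le\frac{w_S}M\,Q^*_S(u)+2K\delta_r ,$$

where $\delta_r$ does not depend on $w$ or $S$, and tends to 0 along the subsequence.

Let $A$ meet $S$. If $u_T=K^2$ for some $T$ that meets $A$, then $w_S/(Mu[A])\le2/K\le\kappa/K$. Otherwise $w[A]/M-u[A]\le\kappa$, and

$$\frac{w_S}{M\,u[A]}-\frac{w_S}{w[A]}=\frac{w_S}{w[A]}\cdot\frac{w[A]/M-u[A]}{u[A]}\le\frac\kappa K .$$

Summing with the weights $m(A)$, we obtain

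$$w_S\,q^r_S(w)\le w_S\,q^*_S(w)+\kappa/K+2K\delta_r .$$

The total variation distance is the sum over $S$ of the positive parts of $w_S\big(q^r_S(w)-q^*_S(w)\big)$. It is therefore at most $\kappa(\kappa/K+2K\delta_r)$ on every frame. Taking first $K$ and then $r$ large makes this less than $\varepsilon$, a contradiction. QED
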